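# NEAR-OPTIMALITY OF POLICIES WITH FEW ORDERING INTERVALS UNDER MARKOVIAN DEMAND, ARBITRARY FIXED COSTS AND NONSPECULATIVE UNIT COSTS

Claude

*Autonomous unpublished manuscript*

This paper studies the inventory model of Sethi and Cheng without their condition that fixed ordering costs do not increase in expectation. An optimal policy may then order on arbitrarily many separate intervals of inventory levels, and we ask how many are needed for near-optimality. We assume that surplus costs are monotone on each side of zero and that unit costs offer no speculative gain. For a system that starts empty, $k\ge2$ intervals per period and demand state come within a factor $1+1/(4(k-1))$ of the optimal cost, whatever the horizon, the demand chain and the fixed costs. The constant $1/4$ is asymptotically best possible, and for convex surplus costs it cannot be reduced below $(\ln 2)/4$. The bound extends to no-ordering periods, to storage and service constraints, and, under uniform growth conditions, to the discounted infinite horizon. With speculative unit costs, no fixed number of intervals gives any constant factor.

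---

An $(s,S)$ policy orders on a single interval of inventory levels. Sethi and Cheng (1997) show that one such interval for each period and demand state is enough for optimality under Markovian demand. They assume convex surplus costs and fixed costs satisfying

$$K_n^i\ \ge\ \sum_j p_{ij}K_{n+1}^j. \tag{SC}$$

Condition (SC) excludes a period of free shipping followed by ordinary rates, and it excludes an anticipated peak season surcharge. In such cases it can pay to top up now in order to avoid an expensive order later. The benefit depends on the current stock in a nonmonotone way, so the optimal policy can alternate between ordering and not ordering any number of times as the stock increases.

Yet the same paper shows that one interval remains optimal when there are no-ordering periods, which amount to infinite fixed costs. Thus the policy is simple both when (SC) holds and when it fails in this extreme way. This raises a question about the cases in between: *how many ordering intervals really matter?* The error from discarding an interval can recur in every period, so one might expect the answer to grow with the horizon.

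We show that it does not, provided unit costs are nonspeculative. Define the *gain* of an ordering interval as the most that can be lost by failing once to order in it. Add the gains of all bounded ordering intervals over all periods. Our basic result is that the expectation of this sum is at most the optimal cost of a system that starts empty. It follows that, for such a system, two intervals come within 25% of the optimum, six within 5%, and twenty-six within 1%. Over our class of models, the number needed for relative error $\varepsilon$ is $(1+o(1))/(4\varepsilon)$.

Section 1 reviews related work, and Section 2 formulates the model. Section 3 describes the optimal policy in terms of ordering intervals. Section 4 proves the bound on their gains and its consequences. Sections 5 and 6 treat constrained models and the infinite horizon. Section 7 gives lower bounds, and Section 8 concludes.

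## 1. REVIEW OF LITERATURE AND ITS RELATION TO OUR RESULTS

The optimality of $(s,S)$ policies goes back to Scarf (1960) and Veinott (1966), whose arguments need discounted fixed costs that do not increase over time. Markovian demand is treated by Song and Zipkin (1993), Sethi and Cheng (1997), and Beyer et al. (2010). Feinberg and Liang (2017) study stationary models with quasiconvex costs. Zheng (1994) shows that a simple policy remains optimal in a stationary Poisson model with random opportunities to order at a reduced fixed cost. Perera and Sethi (2023) survey the field.

Policies with several reorder points or order-up-to levels appear in Boylan (1964), in Porteus (1971) for concave ordering costs, and in Rossi et al. (2024) for order capacities. These papers are chiefly concerned with the form of exactly optimal policies.

Worst-case guarantees have mainly been of two kinds. The first is a fixed factor, as in the cost-balancing 3-approximations for stochastic lot sizing of Levi et al. (2007) and Levi and Shi (2013), or the guarantee of Hu (2026) for echelon $(s,S)$ policies. The second is an approximation scheme, as in Halman et al. (2012, 2014). These schemes reach any accuracy, but they divide the allowed error among the periods. Their number of breakpoints per period therefore grows with the horizon and with the range of the costs.

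We obtain any accuracy with a number of intervals that depends on the accuracy alone. We know of no earlier bound of this kind for the model considered here. The bound concerns the size of a policy and not the time needed to compute it, since our construction uses the value function.

Several ingredients are borrowed. Absorbing unit costs into surplus costs is a device of Veinott (1966). The functional in Section 4 is a one-dimensional form of the Euler integral of Baryshnikov and Ghrist (2010). The accounting in Theorem 4.2 was suggested by the frequent-items algorithm of Misra and Gries (1982). Inequality (4.6) is a standard estimate in sparse approximation (Foucart and Rauhut 2013, Chapter 2).

## 2. FORMULATION OF THE MODEL

The periods are $0,\dots,N$, and we use the following notation:

- $i_n$ = the demand state, a Markov chain on $\{1,\dots,L\}$ with transition probabilities $p_{ij}$;
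- $\xi_n\ge0$ = the demand, with finite mean $\mu_n^i$ when $i_n=i$;
- $x_n$ = the surplus (inventory or backlog) at the start of period $n$;
- $u_n\ge0$ = the order quantity;
- $K_n^i,\ c_n^i\ge0$ = the fixed and unit ordering costs, with $c_N^i=0$;
- $f_n(i,x)$ = the surplus cost;
- $\alpha\in(0,1]$ = the discount factor;
- $\delta(u)$ = 1 if $u>0$, and 0 otherwise.

Given $i_n$, the demand $\xi_n$, the next state $i_{n+1}$ and the past are independent. Delivery is immediate and shortages are backlogged, so $x_{n+1}=x_n+u_n-\xi_n$. We write $x^\pm=\max(\pm x,0)$ and

$$F_{n+1}(b)(i,y)=\sum_j p_{ij}\,E[b(j,y-\xi_n)\mid i_n=i].$$

Call a function *V-shaped* if it vanishes at 0, is nonincreasing on $(-\infty,0]$, and is nondecreasing on $[0,\infty)$. We assume that each $f_n(i,\cdot)$ is V-shaped and lower semicontinuous (l.s.c.), and that

$$f_n(i,x)\le C(1+|x|),\qquad c_n^iy+F_{n+1}(f_{n+1})(i,y)\to\infty\ \text{ as } y\to\infty. \tag{2.1}$$

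This covers the convex costs of Sethi and Cheng, who also impose (2.1). It covers lump-sum shortage penalties and stepwise storage charges as well. No relation among the $K_n^i$ is assumed.

A nonanticipative policy $U$, with $u_N=0$, has cost

$$J_n(i,x;U)=E\sum_{t=n}^N\alpha^{t-n}\big[K_t^{i_t}\delta(u_t)+c_t^{i_t}u_t+f_t(i_t,x_t)\big]$$

from $i_n=i$, $x_n=x$. The value function is $v_n(i,x)=\inf_UJ_n(i,x;U)$, and $J_n-v_n$ is the *loss* of $U$.

**Definition 2.1.** A *$k$-interval policy* specifies, for each $n$ and $i$, at most $k$ disjoint intervals and an order-up-to level for each. It orders up to that level when the surplus lies in the interval, and orders nothing elsewhere.

## 3. DYNAMIC PROGRAMMING AND ORDERING INTERVALS

We first describe a single ordering decision. The limits $A$ and $B$ are included for use in Section 5.

Let $g:\mathbb R\to\mathbb R$ be l.s.c. with $g(y)\to\infty$ as $y\to\infty$. Let $K\ge0$, and let $A\le B$, where $A=-\infty$ and $B=\infty$ are allowed. With $\min\emptyset=\infty$, define

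$$m(x)=\min\{g(y):y\ge x,\ A\le y\le B\},\qquad O=\{x:\ x<A\ \text{ or }\ g(x)>K+m(x)\},$$

$$h(x)=\begin{cases}K+m(x),&x\in O,\\ g(x),&x\notin O.\end{cases} \tag{3.1}$$

**Definition 3.1.** The connected components of $O$ are the *ordering intervals*. The one that is unbounded below, if there is one, is *primary*. The others are *secondary*. The *gain* of a secondary interval $I$ is

$$d_I=\sup_{x\in I}\,[g(x)-h(x)].$$

Secondary intervals lie in $[A,B]$, so their gains are positive.

**Proposition 3.1.** *The function $h$ is l.s.c. For each ordering interval $I$ there is a point $S_I\in[A,B]\setminus O$, to the right of $I$, such that*

$$h(x)=K+g(S_I)\ \text{ for } x\in I,\qquad h(x)\le K+g(S_I)\ \text{ for all } x\le S_I. \tag{3.2}$$

**Proof.** Each sublevel set of $m$ is empty or a closed half-line, so $m$ is l.s.c. The function $h$ is the minimum of $K+m$ and the function equal to $g$ on $[A,\infty)$ and to $\infty$ elsewhere. Hence $h$ is l.s.c.

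For $x\in I$, let $S(x)$ be the smallest minimizer in the definition of $m(x)$. Since $m(S(x))=g(S(x))$, we have $S(x)\notin O$. Thus $S(x)$ lies to the right of all of $I$. If $x<x'$ are in $I$, then $S(x)$ belongs to the smaller feasible set of $x'$, and so $S(x')=S(x)$. Call this common point $S_I$. The equality in (3.2) follows. For $x\le S_I$ we have $h(x)\le K+m(x)\le K+g(S_I)$. □

Take $A=-\infty$ and $B=\infty$ until Section 5. The dynamic programming equations are $v_N=f_N$ and

$$\begin{aligned}
z_n(i,y)&=c_n^iy+\alpha F_{n+1}(v_{n+1})(i,y),\\
h_n(i,x)&=\min_{y\ge x}\,[K_n^i\delta(y-x)+z_n(i,y)],\\
v_n(i,x)&=f_n(i,x)-c_n^ix+h_n(i,x).
\end{aligned} \tag{3.3}$$

We set $h_N=0$. The ordering intervals of $(n,i)$ are those obtained from $g=z_n(i,\cdot)$ and $K=K_n^i$.

**Theorem 3.1.** *The value functions satisfy* (3.3), *are l.s.c., and have at most linear growth. It is optimal to order up to $S_I$ on each ordering interval $I$ and to order nothing elsewhere.*

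**Proof.** Define functions by (3.3). Suppose that $v_{n+1}\ge f_{n+1}$ is l.s.c. with at most linear growth. By Fatou's lemma and (2.1), $z_n(i,\cdot)$ is l.s.c. and tends to $\infty$ as $y\to\infty$. Proposition 3.1 shows that $v_n$ is l.s.c. The bounds $f_n\le v_n\le f_n+\alpha F_{n+1}(v_{n+1})$ complete the induction.

The stated rule is Borel measurable, because the smallest minimizer is monotone in $x$. Taking expectations in (3.3) along any policy gives $J_n\ge v_n$, with equality for this rule. □

## 4. NEAR-OPTIMALITY OF $k$-INTERVAL POLICIES

We say that unit costs are *nonspeculative* if, for all $n<N$ and $i$,

$$\varphi_n(i,x)\equiv c_n^ix+\alpha\sum_jp_{ij}\big[f_{n+1}(j,x)-c_{n+1}^jx\big]\quad\text{is V-shaped in }x. \tag{4.1}$$

**Remark 4.1.** For linear holding and backlog costs, (4.1) says that the expected discounted price rises by no more than the cost of holding a unit and falls by no more than the cost of backlogging it. The condition always holds when unit costs are zero, and it does not involve the fixed costs. Sethi and Cheng do not need it. Theorem 7.1(iv) shows that it cannot be omitted here.

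In place of $K$-convexity we use the following quantity.

**Definition 4.1.** For $g:\mathbb R\to\mathbb R$ and a nonempty finite set $T=\{t_0<\dots<t_q\}$, let

$$\Gamma(g;T)=g(t_q)-\sum_{l=1}^q[g(t_l)-g(t_{l-1})]^+,\qquad \Gamma(g)=\inf_T\Gamma(g;T).$$

For a continuous function with finitely many turning points that tends to $\infty$ in both directions, $\Gamma$ is the sum of the local minima less the sum of the local maxima.

**Proposition 4.1.** (i) *$\Gamma(g;T)$ does not increase when $T$ is enlarged, and $\Gamma(g)\le\inf g$.*

(ii) *If $g$ is quasiconvex, then $\Gamma(g)=\inf g$.*

(iii) *$\Gamma(a_1g_1+a_2g_2)\ge a_1\Gamma(g_1)+a_2\Gamma(g_2)$ for $a_1,a_2>0$.*

(iv) *If $E|g(y-\xi)|<\infty$ for all $y$, then $\Gamma(Eg(\cdot-\xi))\ge\Gamma(g)$.*

**Proof.** Inserting a point before $t_q$ cannot reduce the sum of the rises. Appending a point $t>t_q$ replaces the term $g(t_q)$ by $\min\{g(t_q),g(t)\}$. Singletons give $\Gamma(g)\le\inf g$. This proves (i).

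A quasiconvex function first falls and then rises along $T$. Hence $\Gamma(g;T)=\min_Tg$, which proves (ii).

Finally, $\Gamma(g;T)$ is concave and positively homogeneous in the values of $g$. This gives (iii). With Jensen's inequality it also gives $\Gamma(Eg(\cdot-\xi);T)\ge E\,\Gamma(g;T-\xi)\ge\Gamma(g)$. □

The next proposition is the main step. It shows that optimal ordering raises $\Gamma$ by at least the sum of all the gains.

**Proposition 4.2.** *Let $g$ and $h$ be as in* (3.1), *with $\Gamma(g)>-\infty$. Then*

$$\Gamma(h)\ \ge\ \Gamma(g)+\sum_{I\ \mathrm{secondary}}d_I. \tag{4.2}$$

**Proof.** Fix a nonempty finite set $T$. Fix a finite family $\mathcal I$ of secondary intervals that includes all those meeting $T$, and choose $x_I\in I$ for each $I\in\mathcal I$. Enlarge $T$ to a set $T_1$ by adding:

- the points $x_I$ and $S_I$ for $I\in\mathcal I$;
- a point outside $O$ to the left of the first member of $\mathcal I$, and one between each two consecutive members;
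- the order-up-to level $S$ of the primary interval, if there is one.

The points in the second item exist because the members of $\mathcal I$ are distinct components of $O$ that are bounded below. Every secondary interval that meets $T_1$ belongs to $\mathcal I$.

Obtain $T_2$ from $T_1$ by deleting all points of $O$ other than the $x_I$. We claim that $\Gamma(h;T_2)=\Gamma(h;T_1)$. The points of $T_1$ in one secondary interval are consecutive and have the same value of $h$, so all but one can be deleted without effect. The points in the primary interval come first and have a common value of $h$. The next point of $T_1$ is at most $S$, so by (3.2) there is no rise to it. Deleting these points also has no effect, and the claim follows.

In $T_2$, each $x_I$ has two neighbors $a<x_I<b$. Both lie outside $O$, and $b\le S_I$. By (3.2),

$$g(a)=h(a)\le h(x_I),\qquad g(b)=h(b)\le h(x_I).$$

Now replace $h(x_I)$ by the larger value $g(x_I)$. The rise from $a$ increases by exactly $g(x_I)-h(x_I)$, and the rise to $b$ remains zero. At all points of $T_2$ other than the $x_I$, including the last point, $g=h$. Therefore

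$$\Gamma(g)+\sum_{I\in\mathcal I}[g(x_I)-h(x_I)]\ \le\ \Gamma(g;T_2)+\sum_{I\in\mathcal I}[g(x_I)-h(x_I)]\ =\ \Gamma(h;T_1)\ \le\ \Gamma(h;T).$$

Take the supremum over the $x_I$ and over $\mathcal I$, and then the infimum over $T$. □

Let $D_n^i$ be the sum of the gains of all secondary intervals of $(n,i)$, and let

$$\Delta_n^i=\inf_xh_n(i,x).$$

By (3.3),

$$\Delta_n^i\le v_n(i,x)\quad\text{whenever } c_n^ix\le0,\ \text{ and in particular for } x=0. \tag{4.3}$$

**Theorem 4.1.** *Assume* (4.1) *in the model of Section* 2. *Then, for all $n$ and $i$,*

$$E\Big[\sum_{t=n}^{N-1}\alpha^{t-n}D_t^{i_t}\ \Big|\ i_n=i\Big]\ \le\ \Gamma(h_n(i,\cdot))\ \le\ \Delta_n^i .$$

**Proof.** Substituting the last equation of (3.3) into the first gives

$$z_n(i,y)=c_n^i\mu_n^i+E[\varphi_n(i,y-\xi_n)\mid i_n=i]+\alpha F_{n+1}(h_{n+1})(i,y).$$

By Proposition 4.1, each of the first two terms has nonnegative $\Gamma$. If $\Gamma(h_{n+1}(j,\cdot))\ge0$ for all $j$, then Propositions 4.1 and 4.2 give

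$$\Gamma(h_n(i,\cdot))\ \ge\ D_n^i+\alpha\sum_jp_{ij}\,\Gamma(h_{n+1}(j,\cdot))\ \ge\ 0. \tag{4.4}$$

Since $h_N=0$, backward induction proves the first inequality of the theorem. The second is Proposition 4.1(i). □

In particular, each $D_n^i$ is finite. The secondary intervals of $(n,i)$ are therefore countable and can be listed in order of decreasing gain.

A *pruned policy* keeps the primary interval and some of the secondary intervals of each $(n,i)$, with their levels $S_I$. It orders nothing elsewhere. Let $e_n(i,x)=z_n(i,x)-h_n(i,x)$ if $x$ lies in a discarded interval, and let $e_n(i,x)=0$ otherwise. The order $u$ placed by the policy satisfies

$$f_n(i,x)+K_n^i\delta(u)+c_n^iu+\alpha F_{n+1}(v_{n+1})(i,x+u)=v_n(i,x)+e_n(i,x).$$

Each $e_n$ is bounded. Taking expectations along the pruned policy and summing, we obtain

$$J_n(i,x;U)-v_n(i,x)=E\sum_{t=n}^{N-1}\alpha^{t-n}e_t(i_t,x_t). \tag{4.5}$$

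**Theorem 4.2.** *Assume* (4.1), *and let $k\ge1$. There is a $k$-interval policy $U$ such that, simultaneously for all $n$, $i$ and $x$,*

$$J_n(i,x;U)-v_n(i,x)\le\frac{\Delta_n^i}{k}.$$

**Proof.** For each $(t,j)$, keep the $k-1$ secondary intervals of largest gain, or all of them if there are fewer. The gain of a discarded interval is the least of $k$ gains whose sum is at most $D_t^j$. Hence $e_t(j,\cdot)\le D_t^j/k$. Apply (4.5) and Theorem 4.1. □

If the initial state or its distribution is known, we can also take account of how often each interval is visited.

**Theorem 4.3.** *Assume* (4.1), *and let $k\ge2$. For each distribution of $(i_0,x_0)$ there is a $k$-interval policy $U$ such that*

$$E\big[J_0(i_0,x_0;U)-v_0(i_0,x_0)\big]\le\frac{E\Delta_0^{i_0}}{4(k-1)}.$$

*In particular, for each initial state with $c_0^ix\le0$, some $k$-interval policy satisfies*

$$J_0(i,x;U)\le\Big(1+\frac1{4(k-1)}\Big)v_0(i,x).$$

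**Proof.** We prune forward in time. Once the rules before period $t$ are chosen, the distribution of $(i_t,x_t)$ is determined. Fix a state $j$ with $\Pr(i_t=j)>0$; in other states keep only the primary interval. For each secondary interval $I$ of $(t,j)$, let $\pi_I=\Pr(x_t\in I\mid i_t=j)$.

List the numbers $\sqrt{\pi_Id_I}$ as $a_1\ge a_2\ge\cdots$, adding zeros if necessary. Keep the intervals that give the first $q=k-1$ of them. With $D=D_t^j$, the Cauchy–Schwarz inequality gives $\sum_la_l\le\sqrt D$. Therefore

$$E[e_t(j,x_t)\mid i_t=j]\ \le\ \sum_{l>q}a_l^2\ \le\ a_q\big(\sqrt D-qa_q\big)\ \le\ \frac D{4q}. \tag{4.6}$$

The distribution of $i_t$ does not depend on the policy. Hence (4.5) and Theorem 4.1 give the first assertion, and (4.3) gives the second. □

**Remark 4.2.** Bounding each $D_t^j$ separately by the remaining cost would give a relative loss of order $N/k$. Theorem 4.1 removes the factor $N$, because the gains of all periods are charged to the same quantity.

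**Remark 4.3.** Randomization gives the bound $\Delta_n^i/(4q)$, $q=k-1$, for all initial states at once. When $D>0$, put $\tau=D/(4q)$ and keep $I$ with probability $(1-\tau/d_I)^+$. The expected one-period error is then at most $\tau$ at every $x$. These probabilities are at most $d_I/(4\tau)$, so their sum is at most $q$. Lay segments of these lengths end to end in $[0,q)$, and keep those hit by a uniformly shifted copy of the integers, drawn afresh in each period. At most $q$ secondary intervals are kept.

## 5. CONSTRAINED MODELS

We now add the constraints considered by Sethi and Cheng. Ordering may be forbidden for some pairs $(n,i)$. For every other pair there is a service level $A_n^i\in[-\infty,\infty)$ and a storage limit $B_n^i\in(-\infty,\infty]$, with $A_n^i\le B_n^i$. An order is compulsory when $x_n<A_n^i$, and every order must bring the surplus into $[A_n^i,B_n^i]$. The storage limit may vary with the period and the state, and stock already above it is left to run down.

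**Theorem 5.1.** *Assume* (4.1). *Theorems* 4.1–4.3 *hold for the constrained model, and the policies constructed there are feasible.*

**Proof.** Where ordering is allowed, define $h_n(i,\cdot)$ by (3.1) with $A=A_n^i$ and $B=B_n^i$. Elsewhere set $h_n(i,\cdot)=z_n(i,\cdot)$, with no ordering intervals and $D_n^i=0$.

The proof of Theorem 3.1 applies. Linear growth now follows by considering the smallest feasible order. Proposition 4.2 was proved for general $A$ and $B$, and (4.2) is trivial when ordering is forbidden. Thus (4.4) holds.

Every compulsory order belongs to a primary interval, so every pruned policy is feasible. The remaining arguments are unchanged. □

## 6. THE NONSTATIONARY INFINITE HORIZON PROBLEM

Let $N=\infty$ and $\alpha<1$ in the model of Section 2. Assume that, for a constant $C>0$ independent of $n$ and $i$,

$$c_n^i\le C,\qquad \mu_n^i\le C,\qquad x/C-C\le f_n(i,x)\le C(1+|x|). \tag{6.1}$$

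The fixed costs need not be bounded. The following result is proved in the appendix.

**Theorem 6.1.** *Assume* (4.1) *for all $n$, and assume* (6.1). *Then Theorems* 4.1–4.3 *hold with $N=\infty$. If the costs and demand distributions depend only on the demand state, the policy of Theorem* 4.2 *can be taken stationary.*

The last assertion includes cyclic demand with a seasonal pattern of fixed costs.

## 7. SHARPNESS OF THE BOUNDS

Our lower bounds apply to a larger class of policies. A *$k$-level policy* is a feedback policy that uses at most $k$ order-up-to levels in each period and state, on arbitrary measurable sets. All the examples have $\alpha=1$ and independent demands, so we omit the demand state.

### 7.1. Convex Surplus Costs

**Theorem 7.1.** *Let $k\ge1$ and $0<\lambda<1$. Each of the following occurs in a finite horizon model of Section* 2 *with convex surplus costs. In* (i)–(iii) *the model satisfies* (4.1).

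(i) *Every $k$-level policy loses more than $\lambda\Delta_0/k$ from some initial surplus.*

(ii) *If $k\ge2$, there is an initial distribution under which every $k$-level policy has expected loss greater than $\lambda\Delta_0/(4(k-1))$.*

(iii) *From zero surplus, every $k$-level policy costs more than $1+(\ln2)/(4k)$ times the optimum.*

(iv) *Condition* (4.1) *fails, and from zero surplus every $k$-level policy costs more than a prescribed, arbitrarily large multiple of the optimum.*

Parts (i) and (ii) show that the loss bounds of Theorems 4.2 and 4.3 are exact for every $k$.

**Proof.** Choose positive numbers $\ell_0,\dots,\ell_r$ with $\ell_1+\dots+\ell_r=1$. Put

$$y_0=0,\qquad y_{j+1}=y_j+\ell_j+\ell_{j+1},\qquad W_j=\sum_{l>j}\ell_l .$$

Then

$$y_j+W_j=1+\ell_0+\dots+\ell_{j-1}. \tag{7.1}$$

For small $\eta>0$, consider the model with $N=2$ and

$$c_0=c_1=1,\quad K_0=0,\quad K_1=1/\eta,\quad f_0=f_1=0,\quad f_2(x)=x^-/\eta^2 .$$

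The demand $\xi_0$ equals $y_j$ with probability $\eta\ell_j$ for $1\le j\le r$, and is zero otherwise. The demand $\xi_1$ is zero. Conditions (2.1) and (4.1) hold.

Fix $\tau\in[\eta,3\eta]$, and consider the initial levels $b_j=y_j-\tau$, $0\le j\le r$. Set $b_{r+1}=\infty$. Ordering up to $y_j$ and then clearing any backlog shows that

$$v_0(b_j)\le W_j+(3+y_r)\eta,\qquad \Delta_0\le v_0(0)\le1+y_r\eta. \tag{7.2}$$

Given a $k$-level policy, call $j$ *served* if the period 0 order takes $b_j$ into $(b_j,b_{j+1}]$. These intervals are disjoint, so at most $k$ indices are served. We claim that

$$J_0(b_j)\ge W_j\ \text{ for all } j,\qquad J_0(b_j)\ge W_j+\ell_j\ \text{ if } j \text{ is not served}. \tag{7.3}$$

A backlog of at least $\eta$ in period 1 costs at least $1/\eta$, whether or not an order is placed. Staying at $b_j$ therefore costs at least $W_j+\ell_j$ if $j\ge1$. If $j=0$, it costs at least $1/\eta$, which exceeds $W_0+\ell_0$ for small $\eta$. Ordering into $(b_l,b_{l+1}]$ with $l\ge j$ costs at least $y_l-y_j+W_l$. By (7.1), this equals $W_j+\ell_j+\dots+\ell_{l-1}$. The claim follows.

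(i) Take $r=k$ and all $\ell_j=1/k$. Some index is not served. Let $\eta\to0$ in (7.2) and (7.3).

(ii) Take $r=2(k-1)$, $\ell_j=1/r$ for $j\ge1$, and $\ell_0=1/\pi$ with $\pi>0$ small. Start at $b_0$ with probability $\pi$, and at each other $b_j$ with probability $(1-\pi)/r$.

If 0 is not served, the expected loss is at least $1-O(\eta)$. Otherwise at least $k-1$ other indices are not served, and the expected loss is at least

$$\frac{(1-\pi)(k-1)}{r^2}-O(\eta)=\frac{1-\pi}{4(k-1)}-O(\eta).$$

Choose $\pi$ small and then $\eta$ small.

(iii) Take $r=2k-1$ and $\ell_j=(\rho-1)\rho^j$, where $\rho>1$ solves $\rho^{2k}=\rho+1$. Then $\ell_1+\dots+\ell_r=1$ and $y_j+W_j=\rho^j$.

Add a preliminary period that starts from zero surplus and has no ordering costs. Its demand equals $y_r-y_j$ with probability $\pi_j=\kappa\rho^{-j}$, $0\le j\le r$, where $\kappa$ normalizes. Replace $f_0$ by

$$x^++\Lambda\,\mathrm{dist}\big(x,[-2\eta,\ y_r-2\eta]\big). \tag{7.4}$$

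Conditions (2.1) and (4.1) still hold. Ordering up to $y_r-2\eta$ in the preliminary period shows that the optimal cost is at most

$$\sum_j\pi_j(y_j+W_j)+O(\eta)=2k\kappa+O(\eta).$$

A policy that misses this level by more than $\eta$ pays at least $\Lambda\eta\min_j\pi_j$, which can be made as large as we wish. Any other policy enters period 0 at $b_j$ with probability $\pi_j$, for some $\tau\in[\eta,3\eta]$. At least $k$ of the $2k$ indices are not served. By (7.3) and (7.4), its cost is at least $k\kappa(1+\rho)-O(\eta)$.

The cost ratio is thus at least $(1+\rho)/2-O(\eta)$. Since $\rho>2^{1/(2k)}>1+(\ln2)/(2k)$, the assertion follows.

(iv) Use the construction of (iii) without the term $x^+$ in (7.4). Take $\ell_j$ proportional to $\theta^j$, with $0<\theta<1$, and take $\pi_j=\kappa/\ell_j$.

Then $W_j\le\ell_j\theta/(1-\theta)$, so the optimal cost is at most $2k\kappa\theta/(1-\theta)+O(\eta)$. By (7.3), for large $\Lambda$ every $k$-level policy costs at least $k\kappa$. Choose $\theta$ small and then $\eta$ small. □

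### 7.2. Stepwise Surplus Costs

Let $\varepsilon_k$ be the supremum of

$$\inf_U\frac{J_0(i,0;U)}{v_0(i,0)}-1$$

over the finite horizon models of Section 2 that satisfy (4.1) and have $v_0(i,0)>0$. Here $U$ ranges over $k$-interval policies. We have shown that $(\ln2)/(4k)\le\varepsilon_k\le1/(4(k-1))$. An example with stepwise surplus costs and no ordering costs closes the gap asymptotically.

**Theorem 7.2.** *As $k\to\infty$, $k\varepsilon_k\to1/4$. Hence the number of intervals needed to guarantee relative loss $\varepsilon$ from zero surplus, over this class of models, is $(1+o(1))/(4\varepsilon)$.*

**Proof.** Let $R=2k$ and $M=\lfloor R^{1/4}\rfloor$, with $k$ so large that $M\ge15$. Let $N=M+1$, and let all ordering costs be zero. The demand $\xi_0$ is uniform on $\{0,\dots,R\}$. For $1\le n\le M$,

$$\xi_n=\zeta_n+1/M+R\beta_n,$$

where $\zeta_n$ is uniform on $\{0,\dots,M-1\}$ and $\beta_n$ is Bernoulli with a small mean $\theta>0$. All these variables are independent. The surplus costs are $f_0=0$ and

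$$f_1(x)=\Lambda\lceil\mathrm{dist}(x,[0,R])\rceil,\qquad f_n(x)=\lceil x^+\rceil+\lceil x^-\rceil/\theta\quad(2\le n\le N),$$

with an additional term $2x^+$ in $f_N$.

Any level other than $R$ in period 0 costs at least $\Lambda/(R+1)$. Taking $\Lambda$ large, we need only consider policies that choose $R$. Then $x_1$ is uniform on $\{0,\dots,R\}$. Put $X=x_1-\sum_{n=1}^M\zeta_n$.

*An upper bound on the optimum.* In periods $1,\dots,M$, order up to $\max(x_n,M)+1/M$. Then $x'=\max(x_n,M)-\zeta_n$ is an integer in $[1,R]$. Apart from the additional terminal term, the next expected surplus cost is $(1-\theta)x'+(R-x')\le R$.

Also $x_N^+\le\max(X,M)$, and $E(M-X)^+\le E(M^2-x_1)^+\le M^4/(R+1)\le1$. Therefore

$$v_0(0)\le V\equiv MR+2EX+2\le(M+1)R. \tag{7.5}$$

*A lower bound for a $k$-level policy.* Let $\tilde x_n$ be the surplus under the policy when every $\beta_n$ is set to zero. Let $Y$ be the total quantity then ordered in periods $1,\dots,M$, so that $\tilde x_N=X-1+Y$. In each period, count only the paths on which all earlier $\beta$'s vanish. This gives $J_0(0)\ge(1-\theta)^M\tilde J$, where

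$$\tilde J=E\Big[\sum_{n=2}^N\big(\lceil\tilde x_n^+\rceil+\lceil(R-\tilde x_n)^+\rceil\big)+2\tilde x_N^+\Big].$$

Each summand is at least $R$, and it is at least $R+1$ unless $\tilde x_n$ is an integer. If $G$ counts the integers among $\tilde x_2,\dots,\tilde x_N$, then

$$\tilde J\ge V+M-4-EG+2EY. \tag{7.6}$$

Every demand in periods $1,\dots,M$ has fractional part $1/M$, so an order must occur between any two of these integer values. Hence $G$ is at most one more than the number of orders in periods $2,\dots,M$. At most $Y$ of these orders have size at least 1. It remains to count the *small* orders, those of size less than 1.

Fix $2\le n\le M$. A small order requires $\tilde x_n\in H$, where $H$ is the union of the intervals $(S-1,S)$ over the at most $k$ levels $S$ of period $n$. Let $\psi(w)$ be the largest number of points of $H\cap(w-M,w]$ with mutual distances at least 1. Then

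$$\psi(w+y)\le\psi(w)+y+1\quad(y\ge0),\qquad \sum_{l\in\mathbb Z}\psi(w+l)\le k(M+1).$$

The second inequality holds because each interval $(S-1,S)$ contributes at most one point to a window and meets at most $M+1$ of the windows.

Write $\tilde x_n=w+Y'-\zeta_{n-1}$, where

$$w=x_1-\sum_{t=1}^{n-2}\zeta_t-\frac{n-1}M$$

and $Y'\le Y$ is the quantity ordered in periods $1,\dots,n-1$. The variable $\zeta_{n-1}$ is independent of $(w,Y')$. Since $x_1$ is uniform, $E\psi(w)\le k(M+1)/(R+1)\le(M+1)/2$. Consequently,

$$\Pr(\tilde x_n\in H)\le\frac{E\psi(w+Y')}M\le\frac{(M+1)/2+EY+1}{M}.$$

Summing over $n$ gives $EG\le M/2+2EY+5/2$. By (7.6), $\tilde J\ge V+M/2-13/2$.

For sufficiently small $\theta$, every $k$-level policy therefore costs at least $V+M/2-7$. With (7.5), this yields

$$\varepsilon_k\ \ge\ \frac{M/2-7}{(M+1)R}\ =\ \frac{M-14}{M+1}\cdot\frac1{4k}.$$

Since $M\to\infty$ with $k$, Theorem 4.3 completes the proof. □

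## 8. CONCLUDING REMARKS

Under (SC) and convex surplus costs, one ordering interval is optimal whatever the unit costs. With arbitrary fixed costs and nonspeculative unit costs, exact optimality may require any number of intervals. Nevertheless, $1+\lceil1/(4\varepsilon)\rceil$ of them give relative loss at most $\varepsilon$ from an empty start. If both kinds of ordering cost are unrestricted, no fixed number of intervals gives a constant factor.

Two questions remain open. For convex surplus costs, we have located the asymptotic constant in the relative loss only between $(\ln2)/4$ and $1/4$. For stationary data, we do not know whether a policy that is both stationary and nonrandomized can attain the bound of Theorem 4.3.

## APPENDIX

### PROOF OF THEOREM 6.1

We use the following result of Feinberg et al. (2012, Theorem 2). Consider a discounted Markov decision process with Borel state and action spaces and weakly continuous transitions. Suppose its one-step cost is nonnegative and has compact sublevel sets over each compact set of states. Then its value function is l.s.c. and satisfies the optimality equation.

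Take the state to be $(n,i,x)$ and the one-step cost to be

$$K_n^i\delta(u)+c_n^iu+\alpha F_{n+1}(f_{n+1})(i,x+u).$$

The hypotheses follow from lower semicontinuity and (6.1), and the value of this process is $v_n-f_n$. Never ordering costs at most $C_1(1+|x|)$, for a constant $C_1$ independent of $n$ and $i$. Thus $v_n$ is finite and l.s.c., it satisfies (3.3), and Proposition 3.1 applies to $z_n$.

We next show that $\Gamma(h_n(i,\cdot))\ge0$. Let $C_2=\max(C_1,C/\alpha)$. Let $v_n^N$ and $h_n^N$ refer to the problem with horizon $N$, with $c_N^i=0$ and with $f_N$ replaced by $C_2|x|$. This problem satisfies (2.1) and (4.1), so $\Gamma(h_n^N(i,\cdot))\ge0$.

Following its optimal policy and never ordering afterwards gives

$$v_n\le v_n^N+\alpha^{N-n}C_1 .$$

Conversely, for any infinite horizon policy $U$ of finite cost,

$$v_n^N(i,x)\le J_n(i,x;U)+\alpha^{N-n}C_2E|x_N|.$$

The last term tends to zero. Indeed, finiteness of the cost and (6.1) give $\alpha^NEx_N^+\to0$, while $Ex_N^-\le|x|+C(N-n)$.

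Hence $v_n^N\to v_n$ and $h_n^N\to h_n$ pointwise. For each finite $T$, $\Gamma(\cdot\,;T)$ is continuous under pointwise convergence. It follows that $\Gamma(h_n(i,\cdot))\ge0$.

Inequality (4.4) now holds for the infinite horizon functions. Iterating it and dropping the nonnegative remainder proves Theorem 4.1 with $N=\infty$.

For a pruned policy, sum the identity preceding (4.5) up to period $N-1$. Drop the nonnegative term $\alpha^{N-n}Ev_N(i_N,x_N)$ and let $N\to\infty$. This gives (4.5) with "$\le$" in place of equality, which is all that the proofs of Theorems 4.2 and 4.3 require.

Finally, for stationary data $z_n$ does not depend on $n$. Neither do the ordering intervals or their gains, so the pruning in Theorem 4.2 can be the same in every period. □
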